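# Locating Selection Bias under Hidden Confounding Can Take Exponentially Many Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Mechanism shifts between contexts can reveal which variables are affected by a single hidden confounder or a single hidden selection variable. We show how far this extends when both are present. We consider $d$ categorical variables with a known DAG, an unrestricted confounder acting on all of them, and an unrestricted selection variable with up to $m$ observed ancestors. In each context, every mechanism independently switches to an alternative with a fixed probability below $1/2$. Let $\kappa$ be the probability that two contexts share a given mechanism.

If $m/d$ exceeds $\kappa$ by a constant, then on every DAG, any method that recovers these ancestors for almost all parameter values needs exponentially many contexts. This holds even if the method is given the exact distributions and the shift targets. Our exponent is exact for the edgeless DAG, where $O(\log d)$ exact distributions suffice once $m/d$ is a constant below $\kappa$. For Erdős–Rényi DAGs with constant edge probability, the number required is typically $\kappa^{-m/2}$, up to a factor $O(\log d)$.

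## 1 Introduction

Confounding and selection often occur together. In hospital records, unmeasured frailty may influence every measurement, while only some measurements influence who is admitted. The two biases call for different corrections. We would therefore like to know which variables are selected on and which are only confounded.

Nanavati, Vreeken and Kaltenpoth [1] approach such questions through sparse, independent mechanism shifts. Their main theorem concerns systems with exactly one latent variable. Generically, shifting a confounder changes the observed mechanisms of its children, and shifting a selector changes those of all its ancestors. In their experiments, a number of contexts linear in the number of variables works well. Can a guarantee with so few contexts hold when the two biases occur together?

We show that in general it cannot, already with one confounder and one selector. Suppose that the observed variables are categorical, the confounder acts on all of them, and the mechanisms are unrestricted. Let the selector have at most $m=\lfloor\sigma d\rfloor$ observed ancestors, for fixed $\sigma>0$. The table gives the number of random contexts needed to recover these ancestors from exact distributions, for almost all parameters. The exponent $E$ is explicit, and it is positive exactly when $\sigma>\kappa$.

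| Observed DAG | Lower bound | Upper bound |
|---|---|---|
| Any | $\Omega(e^{dE(\sigma)})$ | $O(\kappa^{-m/2}\log d)$ |
| Edgeless, $\sigma<\kappa$ | $1$ | $O(\log d)$ |
| Edgeless, $\sigma\ge\kappa$ | $\Omega(e^{dE(\sigma)})$ | $d^{O(1)}e^{dE(\sigma)}$ |
| Typical dense Erdős–Rényi | $\Omega(\kappa^{-m/2})$ | $O(\kappa^{-m/2}\log d)$ |

The reason is as follows. Two contexts that share some mechanisms must have certain marginals in common before selection. These equalities carry the evidence about the selector. But a selector with many parents has many free parameters, and we prove that it can absorb all of the equalities until they are about as numerous as its parameters.

Section 4 states the bounds, and Section 5 gives the estimator behind the upper bounds. The proofs are in the appendix.

## 2 Related Work

Without hidden variables, random sparse shifts identify the causal graph with high probability from few contexts [2]. Dependence between observed shifts can detect confounding [3, 4]. The closest work is [1], which extends this idea to selection. We adopt its exogenous confounders, its positive selection on observed variables, its independent sparse shifts and its notion of genericity.

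With designed interventions, both biases can be handled together. Luo et al. [5, 6] use known targets, and Carey et al. [7] characterize what arbitrary interventions can distinguish. Hou, Park and Li [8] show that one single-target intervention per variable is sufficient, and in the worst case necessary, to identify an ancestral graph. That lower bound is linear in $d$. We know of no earlier superpolynomial lower bound on the number of contexts needed to locate selection.

The idea of comparing the constraints of a discrete model with the unknowns of a selection rule is due to Evans and Didelez [9]. Our description of the model before selection (Lemma A.1) is essentially a case of a theorem of Evans [10], and uses response functions [11]. The induction in Lemma A.2 adapts an argument of Arsovski [12], as presented in [13]. The exponent $E$ is derived in the same way as Gallager's random coding exponent [14]. Our contributions are the rank computation across many contexts, the indistinguishable priors, and the matching bounds that follow.

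## 3 Preliminaries

We first define the model and the task, and then describe what two contexts have in common.

### 3.1 Problem Setting

Let $G$ be a DAG on $[d]$, and let each observed variable $X_i$ take values in $\mathbb Z_K$, with $K\ge2$. We write $\mathrm{an}(U)$ for $U$ together with its ancestors in $G$, and call $U$ *closed* if $\mathrm{an}(U)=U$.

A hidden exogenous variable $Z$ is a parent of every $X_i$. A binary sink $S$ has parent set $B\subseteq[d]$, and a sample is retained when $S=1$. The *selected set* is $\mathrm{an}(B)$.

Every variable has two mechanisms. A *context* $c\in\{0,1\}^{[d]\cup\{Z,S\}}$ specifies which are active. The distributions before and after selection are

$$
L_c(x)=\sum_z\mu_{c_Z}(z)\prod_{i=1}^d p_{i,c_i}(x_i\mid x_{\mathrm{pa}(i)},z),
\qquad
P_c(x)\propto w_{c_S}(x_B)\,L_c(x).
$$

The parameter $\theta=(\mu,p,w)$ ranges over the open convex set $\Theta_B$ of probability tables with all entries in $(0,1)$. We give $Z$ one state for each tuple $(z_1,\dots,z_d)$ of response functions $z_i:(x_{\mathrm{pa}(i)},c_i)\mapsto x_i$. This is the usual finite representation of an unrestricted confounder. For almost every $\theta$, the distribution of $(X,Z,S)$ is faithful to the full graph in every context [15].

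A *design* is a list $\mathbf c=(c^1,\dots,c^N)$ of contexts. We write $P_t=P_{c^t}$ and $L_t=L_{c^t}$.

**Assumption 1 (Sparse independent shifts).** All bits $c^t_v$ are independent and equal $1$ with probability $q\in(0,1/2)$.

Two contexts then share a given mechanism with probability $\kappa=q^2+(1-q)^2>1/2$, so this is an instance of Assumption 1 in [1].

**Problem Statement.** *Call $B$ admissible if $1\le|\mathrm{an}(B)|\le m$. An estimator receives $G$, $m$ and the exact distributions $P_1,\dots,P_N$. It succeeds if, for every admissible $B$ and Lebesgue-almost every $\theta\in\Theta_B$, it returns $\mathrm{an}(B)$ with probability at least $2/3$ over the design. We seek the least $N$ for which some estimator succeeds, denoted $N^*(G,m)$.*

All our lower bounds also hold for randomized estimators that are told the design. The estimator in our upper bounds is not told the design. Asymptotic notation treats $K$, $q$ and $\sigma$ as fixed.

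### 3.2 Shared Mechanisms

For contexts $s$ and $t$, define the *shared set*

$$
T_{st}=\{i\in[d]: c^s_v=c^t_v\text{ for all }v\in\mathrm{an}(i)\cup\{Z\}\}.
$$

This set is closed, and $L_s$ and $L_t$ have the same marginal on it. The pair thus supplies $K^{|T_{st}|}-1$ equations, whereas a selection rule has $K^{|B|}$ unknowns.

## 4 Theory

We show that selection on some variables can mask selection on another. We then derive the lower bound and show that it is tight.

### 4.1 Selection Masks Selection

The smallest instance has three variables and two contexts.

**Example 4.1.** Let $G$ be edgeless, let $X_1,X_2,X_3\in\{\pm1\}$, and let only the mechanisms of $X_2$ and $X_3$ shift. Suppose we observe

$$
P_1(x)=\tfrac18,\qquad P_2(x)=\tfrac18\Big[1+\tfrac14x_1\big(\tfrac12+x_2+x_3\big)\Big].
$$

The mean of $X_1$ has changed, which confounding alone cannot explain. Suppose that retention is proportional to $1/(1-\beta x_2)$. Then $L_t=(1-\beta x_2)P_t$, and the two means of $X_1$ before selection are $0$ and $\frac14(\frac12-\beta)$. They agree at $\beta=\frac12$. The resulting $L_1,L_2$ are generated by a confounder that stores $X_1$ and one value of $(X_2,X_3)$ per context.

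By symmetry, selection on $X_3$ explains the data equally well. The root $\beta=\frac12$ is simple, so both explanations survive every small perturbation of $P_1$ and $P_2$.

The same ambiguity arises whenever the equations are fewer than the unknowns by a constant factor.

**Definition 4.2 (Spread design).** A design is *$m$-spread* if $\sum_{s<t}K^{|T_{st}|}\le K^{m-4}$.

**Theorem 4.3 (Masking).** *Let $G$ be any DAG and $4\le m\le d$. Let $B_1=B_0\cup\{y\}$, where $|B_0|=m-1$ and $y\notin B_0$.*

1. *Fix $\eta>0$ and functions $f(x_{B_0})\in(0,1)$ and $g(x_y)\in(0,1]$. There are absolutely continuous priors $\nu_0$ on $\Theta_{B_0}$ and $\nu_1$ on $\Theta_{B_1}$ with the following properties. The retention probabilities are within $\eta$ of $f$ under $\nu_0$, and within $\eta$ of $fg$ under $\nu_1$. For every $m$-spread design, the two laws of $(P_1,\dots,P_N)$ are within $\eta$ in total variation.*
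2. *Fix an $m$-spread design and any null set $\mathcal N\subset\Theta_{B_1}$. For almost every $\theta\in\Theta_{B_0}$, some $\theta'\in\Theta_{B_1}\setminus\mathcal N$ produces exactly the same $P_1,\dots,P_N$.*

In part 1, the priors do not depend on the design, and the masked selection can be arbitrarily strong. For instance, $X_y$ may change the retention probability a hundredfold.

Part 2 shows that an ambiguity occurs at almost every parameter in $\Theta_{B_0}$. No assumption that excludes only a null set, such as faithfulness, removes it.

### 4.2 A Lower Bound for Every Graph

It remains to find how long a random design stays spread. Put

$$
\gamma(G,m)=\mathbb E\min\{1,K^{|T_{12}|-m}\},\qquad \Lambda=1-\kappa+\kappa K,\qquad \tau=\kappa K/\Lambda .
$$

Note that $\kappa<\tau<1$. With $\mathrm{KL}$ denoting binary relative entropy, define

$$
E(\sigma)=\begin{cases}
0, & \sigma\le\kappa,\\[2pt]
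\tfrac12\,\mathrm{KL}(\sigma\,\|\,\kappa), & \kappa\le\sigma\le\tau,\\[2pt]
\tfrac12(\sigma\ln K-\ln\Lambda), & \tau\le\sigma\le1.
\end{cases}
$$

**Theorem 4.4 (Context lower bound).** *Under Assumption 1, for every DAG $G$ and $4\le m\le d$,*

$$
N^*(G,m)\ \ge\ \frac{\gamma(G,m)^{-1/2}}{2K^2}\ \ge\ \frac{e^{dE(m/d)}}{2K^2}.
$$

The bound is not asymptotic, so it also covers shifts that become sparser as $d$ grows. For $m=d$ it is at least $e^{(1-1/K)dq(1-q)}/(2K^2)$. This is superpolynomial as soon as the expected number $dq$ of shifts per context is $\omega(\log d)$.

Both the confounder and the randomness of the design matter. Without $Z$, the function $\log P_1$ is a sum of functions of the families $\{i\}\cup\mathrm{pa}(i)$ and of $B$. If no family contains $B$, then generically $B$ is the largest interaction outside the families, and one context identifies it. With $Z$ present, $d+1$ chosen contexts suffice (Section 5).

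### 4.3 Matching Upper Bounds

The edgeless graph attains the exponent of Theorem 4.4 for every $\sigma$.

**Theorem 4.5 (Phase transition).** *Let $G$ be edgeless, fix $\sigma\in(0,1]$, and let $m=\lfloor\sigma d\rfloor$. Under Assumption 1, as $d\to\infty$,*

$$
N^*(G,m)=O(\log d)\ \text{ if }\sigma<\kappa,\qquad
N^*(G,m)\le d^{O(1)}e^{dE(\sigma)}\ \text{ if }\sigma\ge\kappa .
$$

*In particular, $d^{-1}\ln N^*(G,m)\to E(\sigma)$.*

For binary variables and $q=1/4$, the transition occurs at $\sigma=5/8$. At $\sigma=1$, the number of contexts is $(16/13)^{d/2}$ up to polynomial factors.

Edges make the shared sets smaller. Erdős–Rényi graphs, which [1] analyzes, are essentially the hardest case when they are dense.

**Theorem 4.6 (Dense graphs).** *Let $4\le m\le d$, and let Assumption 1 hold.*

1. *Every DAG satisfies $N^*(G,m)=O(\kappa^{-m/2}\log d)$.*
2. *Let $G$ contain each forward edge of a given order independently with probability $p>0$. For every $\delta\in(0,1)$, with probability at least $1-\delta$ we have $N^*(G,m)\ge c_0\sqrt\delta\,\kappa^{-m/2}$. Here $c_0>0$ depends only on $p$, $q$ and $K$.*

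The proof shows that the expected number of closed $k$-sets in such a graph lies between $1$ and a constant depending on $p$. A uniformly random $k$-set is therefore closed with probability $\Theta(1/\binom dk)$. For fixed $k$ and $p$, this corrects the rate $O(e^{-pk(d-k)/2})$ given for that event in [1].

## 5 The Reweighting Estimator

The upper bounds rest on a symmetry. Reweighting all contexts by a function of a parent of $S$ keeps the data inside the model. With enough shared mechanisms, this fails for every variable outside $\mathrm{an}(B)$.

Let $\Delta$ be the set of positive distributions on $\mathbb Z_K^d$. Let $\mathcal M_{B,\mathbf c}\subseteq\Delta^N$ be the set of tuples $(P_1,\dots,P_N)$ generated by $\Theta_B$. Let $V_{B,\mathbf c}$ be the set of points of $\Delta^N$ that satisfy every polynomial equation valid on $\mathcal M_{B,\mathbf c}$.

For $V\subseteq\Delta^N$, let $\mathrm{Inv}(V)$ be the set of $i$ such that reweighting all $N$ distributions by any common positive function of $x_i$ maps $V$ into itself. We say that $\mathbf c$ *reveals* $B$ if $\mathrm{Inv}(V_{B,\mathbf c})\subseteq\mathrm{an}(B)$.

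**Estimator.**

1. List all pairs $(B,\mathbf c)$ in which $B$ is admissible and $\mathbf c$ is a design of length $N$ that reveals $B$.
2. Among the listed sets $V_{B,\mathbf c}$ that contain the data, choose an inclusion-minimal one, $V$. If there is none, answer arbitrarily.
3. Return $\mathrm{an}(\mathrm{Inv}(V))$.

**Proposition 5.1.** *If the true $B$ is admissible and the true design reveals it, the estimator returns $\mathrm{an}(B)$ for almost every $\theta$.*

To recognize revealing designs, we need one more count. Given some contexts and $a\in\mathbb Z_K^d$, group the contexts by their bits on the support of $a$. Let $D_j$ be the number of pairs $(a,\text{group})$ for which $a_j=0$ and the group contains both values of $c_j$. Adding contexts never decreases $D_j$.

**Proposition 5.2.** *A design reveals an admissible $B$ in each of the following cases.*

1. *For every $i\notin\mathrm{an}(B)$, two of its contexts agree on $\mathrm{an}(B)\cup\{Z,S\}$ and differ at $i$.*
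2. *$G$ is edgeless, and some $n'$ of its contexts, all with $c_Z=c_S=0$, have $D_j\ge K^{m+1}+n'$ for every $j\in[d]$.*

By the first case, the all-zero context and the $d$ single-variable shifts reveal every admissible $B$.

## 6 Discussion & Conclusion

Under unrestricted confounding of all variables, independent sparse shifts still identify the selected set generically, but the number of contexts can be exponential. On the edgeless graph, this happens once the selected fraction of variables exceeds the fraction of mechanisms that two contexts share. The lower bound applies to all estimators, so no better test or score avoids it. An extension of [1] to several latent variables with polynomially many contexts therefore needs a further assumption, for example on the selection rule, the confounder or the design.

**Limitations.** The lower bound uses unrestricted tables. It does not cover, say, logistic selection or a confounder with few states. The priors in Theorem 4.3(1) make the observed variables nearly independent before selection, and the alternative in Theorem 4.3(2) may select only weakly on $X_y$. We do not address assumptions that bound all signal strengths from below.

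The upper bounds assume exact distributions, two mechanisms per variable and a confounder acting on every variable. The estimator is not computationally efficient. The exact exponent for general graphs remains open.

## References

[1] P. Nanavati, J. Vreeken, D. Kaltenpoth. Identifying structural biases from causal mechanism shifts. arXiv:2606.18834, 2026.

[2] R. Perry, J. von Kügelgen, B. Schölkopf. Causal discovery in heterogeneous environments under the sparse mechanism shift hypothesis. NeurIPS, 2022.

[3] R. Karlsson, J. Krijthe. Detecting hidden confounding in observational data using multiple environments. NeurIPS, 2023.

[4] S. Mameche, J. Vreeken, D. Kaltenpoth. Identifying confounding from causal mechanism shifts. AISTATS, 2024.

[5] G. Luo, H. Dai, L. Li, C. Gao, B. Sun, K. Zhang. Gene regulatory network inference in the presence of selection bias and latent confounders. NeurIPS, 2025.

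[6] G. Luo, L. Li, G. Chen, H. Dai, K. Zhang. Characterization and learning of causal graphs with latent confounders and post-treatment selection from interventional data. ICLR, 2026.

[7] R. Carey, M. M. Ansanelli, E. Wolfe, R. J. Evans. Distinguishability of causal structures under latent confounding and selection. arXiv:2509.20433, 2025.

[8] X. Hou, K. Park, H. Li. Statistical inference for causal discovery under selection and latent variables via single-target interventions. arXiv:2609.28856, 2026.

[9] R. J. Evans, V. Didelez. Recovering from selection bias using marginal structure in discrete models. UAI Workshop on Advances in Causal Inference, 2015.

[10] R. J. Evans. Margins of discrete Bayesian networks. Annals of Statistics 46, 2018.

[11] A. Balke, J. Pearl. Bounds on treatment effects from studies with imperfect compliance. JASA 92, 1997.

[12] B. Arsovski. A proof of Snevily's conjecture. Israel Journal of Mathematics 182, 2011.

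[13] G. Harcos, G. Károlyi, G. Kós. Remarks to Arsovski's proof of Snevily's conjecture. arXiv:1004.0253, 2010.

[14] R. G. Gallager. A simple derivation of the coding theorem and some applications. IEEE Transactions on Information Theory 11, 1965.

[15] C. Meek. Strong completeness and faithfulness in Bayesian networks. UAI, 1995.

[16] J. Bochnak, M. Coste, M.-F. Roy. Real Algebraic Geometry. Springer, 1998.

## A Proofs

We use that a nonzero real analytic function on a connected open set vanishes only on a null set. In particular, an analytic matrix has its maximal rank almost everywhere.

Let $\Gamma=\mathbb Z_K^d$, and let $\Gamma_U$ be the set of vectors supported in $U$. Write $\mathbf e_i$ for the unit vectors, and put

$$
\chi_a(x)=\exp(2\pi\mathrm i\,a\cdot x/K),\qquad \hat L(a)=\sum_xL(x)\chi_a(x).
$$

For $J\subseteq[d]$, let $\mathcal L^J$ be the affine space of real arrays $(L_c(x))_{c,x}$ such that

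- $\hat L_c(0)=1$, and $\hat L_c(a)=0$ for $0\ne a\in\Gamma_J$;
- $\hat L_c(a)$ depends on $c$ only through its bits on $\{Z\}\cup\mathrm{an}(\mathrm{supp}(a)\setminus J)$.

Write $\mathcal L=\mathcal L^\emptyset$, and note that $\mathcal L^J\subseteq\mathcal L$.

### The model before selection

**Lemma A.1.** *Every array generated by the model lies in $\mathcal L$. Conversely, let $u=\prod_iu_i(x_i)$ be a positive product distribution. On a neighborhood in $\mathcal L$ of the constant array $u$, there is an affine map sending each $L$ to positive tables $(\mu,p)$ that generate it.*

*Proof.* Summing out variables in reverse topological order shows that the marginal on a closed set depends only on the mechanisms of that set and of $Z$. This gives the first claim.

For the converse, fix

$$
p_{i,c_i}(x_i\mid x_{\mathrm{pa}(i)},z)=\tfrac12\mathbf 1\{x_i=z_i(x_{\mathrm{pa}(i)},c_i)\}+\tfrac12u_i(x_i).
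$$

The map $(\mu_0,\mu_1)\mapsto L$ is now affine. Let $\mu^*$ make all values of all response functions independent, those of $z_i$ having law $u_i$. Then $\mu^*$ is positive and $(\mu^*,\mu^*)\mapsto u$. It suffices to show that signed measures of total mass one map onto $\mathcal L$, because an affine right inverse through $(\mu^*,\mu^*)$ then proves the lemma. We may check this over $\mathbb C$, and separately for each value of $c_Z$.

Let $k_i(x_i\mid x_{\mathrm{pa}(i)},c_i)$ be any complex tables whose rows sum to one. The product measure that gives $z_i(x_{\mathrm{pa}(i)},c_i)$ the weights $2k_i(\cdot\mid x_{\mathrm{pa}(i)},c_i)-u_i$ maps to $\prod_ik_i$.

Fix $a\ne0$, let $U=\mathrm{an}(\mathrm{supp}\,a)$, and fix $\alpha\in\{0,1\}^U$. We can write $a=\sum_{i\in U}a^{(i)}$, where $a^{(i)}$ is supported on $\{i\}\cup\mathrm{pa}(i)$ and $a^{(i)}_i\ne0$. To do so, start from $a^{(i)}=a_i\mathbf e_i$. Each $i\in U$ with $a_i=0$ has a child $j\in U$. For each such $i$, add $\mathbf e_i$ to $a^{(i)}$ and subtract it from $a^{(j)}$.

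The function $\phi_i=\mathbf 1\{c_i=\alpha_i\}\chi_{a^{(i)}}$ sums to zero over $x_i$. Hence $K^{-d}\prod_{i\in U'}(1+\phi_i)$ is in the image for every $U'\subseteq U$. The alternating sum over $U'$ shows that

$$
\prod_{i\in U}\phi_i=\mathbf 1\{c_U=\alpha\}\chi_a
$$

is a direction of the image. These functions span all directions of $\mathcal L$ for the given $c_Z$. ∎

### The rank of reweighting

Fix $J$ and a design. Let $\mathcal L^J_{\mathbf c}$ be the restriction of $\mathcal L^J$ to the $N$ contexts, and put

$$
\Omega_t=\Gamma_J\cup\bigcup_{s<t}\Gamma_{T_{st}\cup J}.
$$

The coefficients $\hat L_t(a)$ with $a\notin\Omega_t$ are free coordinates on the complexification of $\mathcal L^J_{\mathbf c}$. Each pair $(t,a)$ with $0\ne a\in\Omega_t$ gives one equation:

$$
\hat L_t(a)=0\ \text{ if }a\in\Gamma_J,\qquad \hat L_t(a)-\hat L_s(a)=0\ \text{ otherwise}. \tag{1}
$$

Here $s<t$ is the first context with $\mathrm{supp}(a)\setminus J\subseteq T_{st}$. These equations are triangular. So $\mathcal L^J_{\mathbf c}$ has codimension $R=\sum_t(|\Omega_t|-1)$ among tuples of functions of mass one.

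Let $\mathcal F=-\mathcal F$ be a subset of $\Gamma_{[d]\setminus J}$. Let $H_{\mathcal F}$ be the space of real functions in the span of $\{\chi_b:b\in\mathcal F\}$. For positive $L\in\mathcal L^J_{\mathbf c}$ and $h\in H_{\mathcal F}$, define $\Phi(L,h)\in\Delta^N$ by $\Phi(L,h)_t\propto e^hL_t$.

Reweighting by $e^h$ is a diffeomorphism of $\Delta^N$, so the rank of $d\Phi$ does not depend on $h$. At $h=0$, variations of $L$ span the directions that preserve (1). The direction $\chi_b$ changes the left side of equation $(t,a)$ at the rate

$$
M_{(t,a),b}=\big[\hat L_t(a+b)-\hat L_t(a)\hat L_t(b)\big]-\big[\hat L_s(a+b)-\hat L_s(a)\hat L_s(b)\big],
$$

where the second bracket is absent if $a\in\Gamma_J$. Let $r(\mathcal F)$ be the maximal rank, over $L$, of the columns $b\in\mathcal F$ of $M$. Then the maximal rank of $d\Phi$ is

$$
\dim\mathcal L^J_{\mathbf c}+r(\mathcal F), \tag{2}
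$$

and it is attained for almost every $L$. The column $b=0$ vanishes. Call the entry $((t,a),b)$ *active* if $a+b\notin\Omega_t$.

**Lemma A.2.** *Consider a submatrix of $M$ with $k$ rows, each containing at least $k$ active entries. For almost every $L$, it has rank $k$. The same holds with rows and columns exchanged.*

*Proof.* Minors are polynomials in $L$, so it suffices to find one complex point at which the rank is $k$. Set the free coordinates to $\hat L_t(a)=\epsilon^{N+1-t}\xi_{t,a}$. By (1), for every $a\ne0$,

$$
\hat L_t(a)=\epsilon^{N+1-t}\big(\xi_{t,a}\mathbf 1\{a\notin\Omega_t\}+O(\epsilon)\big).
$$

Divide row $(t,a)$ by $\epsilon^{N+1-t}$ and let $\epsilon\to0$. An active entry tends to $\xi_{t,a+b}$, and every other entry tends to zero. This includes the case $a+b=0$, because then $a\notin\Gamma_J$ and the two terms equal to $1$ cancel.

In the limit matrix, no indeterminate occurs twice in a row or in a column. We show by induction on $k$ that any such matrix, with $k$ rows and at least $k$ nonzero entries per row, has a nonzero $k\times k$ minor.

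Choose an indeterminate $\xi$ that occurs, say at $\ell\ge1$ positions. Delete their $\ell$ rows and $\ell$ columns. Each of the remaining $k-\ell$ rows has at least $k-\ell$ nonzero entries. So there is a nonzero minor $Q$ of order $k-\ell$ that does not involve $\xi$, with $Q=1$ if $\ell=k$. Restoring the deleted rows and columns gives a minor in which $\xi^\ell$ has coefficient $\pm Q$.

Fix values of the indeterminates at which this minor is nonzero. The corresponding minor of $M$ is then nonzero for small $\epsilon$. The argument for columns is the same. ∎

### Proof of Theorem 4.3

**Full rank.** Take $J=\{y\}$ and $\mathcal F=\Gamma_{B_0}$. For an $m$-spread design,

$$
\sum_t|\Omega_t|\le K\Big(1+\sum_{s<t}K^{|T_{st}|}\Big)\le2K^{m-3}\le\tfrac12K^{m-1}.
$$

Row $(t,a)$ has at least $K^{m-1}-|\Omega_t|\ge\frac12K^{m-1}\ge R$ active entries. By Lemma A.2, $r(\mathcal F)=R$. By (2), the map $\Phi$ has surjective differential almost everywhere. The same holds when we regard it as a map on the positive part of $\mathcal L^J$ times $H_{\mathcal F}$, because restriction to the design is onto.

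**A common submodel.** Let $v(x_y)$ be the multiple of $1/g$ with mean one. Write $v=\sum_{b\in\Gamma_J}v_b\chi_b$, so that $v_0=1$. For $L\in\mathcal L^J$,

$$
\widehat{vL_c}(a)=\sum_{b\in\Gamma_J}v_b\hat L_c(a+b).
$$

This equals $1$ at $a=0$. It depends on $c$ only through the bits on $\{Z\}\cup\mathrm{an}(\mathrm{supp}(a)\setminus J)$. Hence $vL\in\mathcal L$. Moreover, if $L$ is near the uniform array, then $vL$ is near the product distribution $K^{-d}v$.

Let $\mathcal D$ be a small closed ball in $\mathcal L^J\times H_{\mathcal F}$ around $(\text{uniform},\ln f)$. Lemma A.1 gives smooth maps $\iota_k:\mathcal D\to\Theta_{B_k}$, for $k=0,1$, as follows:

- $\iota_0(L,h)$ generates $L$ before selection and has $w_0=w_1=e^h$;
- $\iota_1(L,h)$ generates $vL$ before selection and has $w_0=w_1=ge^h$.

Both give $P_c\propto e^hL_c$. So if $\Psi_k:\Theta_{B_k}\to\Delta^N$ maps parameters to data, then

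$$
\Psi_0\circ\iota_0=\Psi_1\circ\iota_1=\Phi .
$$

**Part 1.** Let $\omega$ be uniform on $\mathcal D$. Independently, let $\zeta_k$ be uniform on the unit ball of the direction space of $\Theta_{B_k}$. Define $\nu_k$ as the law of $\iota_k(\omega)+\epsilon\zeta_k$. It is absolutely continuous and does not depend on the design. For small $\mathcal D$ and $\epsilon$, it is supported in $\Theta_{B_k}$ and has the stated retention probabilities.

Fix a spread design and a value of $\zeta_k$. The maps $\Phi_\epsilon=\Psi_k(\iota_k(\cdot)+\epsilon\zeta_k)$ converge to $\Phi$ in $C^1(\mathcal D)$ as $\epsilon\to0$. It follows by a standard argument, which we recall, that the law of $\Phi_\epsilon(\omega)$ converges to that of $\Phi(\omega)$ in total variation.

Near a point where $d\Phi$ is surjective, there is a linear map $\ell$ such that $(\Phi,\ell)$ is a local diffeomorphism. Take a closed cube on which the differential of $(\Phi,\ell)$ stays close to one invertible matrix. For small $\epsilon$, the map $(\Phi_\epsilon,\ell)$ is also a diffeomorphism on this cube. The change-of-variables densities converge pointwise outside the image of the cube's boundary, which is null. Scheffé's lemma gives convergence in total variation, and dropping $\ell$ preserves it. Finally, finitely many disjoint cubes of this kind cover all but an arbitrarily small fraction of $\mathcal D$.

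Now average over $\zeta_k$, using dominated convergence. Under both priors, the law of the data converges to that of $\Phi(\omega)$. There are finitely many spread designs, since $\binom N2\le K^{m-4}$. So one $\epsilon$ works for all of them.

**Part 2.** Since $\Psi_0\circ\iota_0=\Phi$, the differential $d\Psi_0$ is surjective somewhere. By analyticity it is surjective on an open set $O\subseteq\Theta_{B_0}$ of full measure. Regard $\Theta_{B_0}$ as a subset of $\Theta_{B_1}$. Then $d\Psi_1$ is also surjective at every $\theta\in O$.

In suitable coordinates near such a $\theta$, the map $\Psi_1$ is a projection. By Fubini's theorem, almost every point near $\Psi_0(\theta)$ has a preimage outside $\mathcal N$. Countably many such neighborhoods cover $\Psi_0(O)$, so the exceptional points of $\Psi_0(O)$ form a null set. Its preimage under the submersion $\Psi_0|_O$ is null, again by Fubini's theorem. ∎

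### Proof of Theorem 4.4

Let $B_0$ and $B_1$ be the first $m-1$ and the first $m$ nodes of a topological order. Both sets are closed and admissible. Apply Theorem 4.3(1) with any $f$ and $g$.

The priors are absolutely continuous, so a successful estimator errs with probability at most $1/3$ under each. Conditional on a spread design, its two error probabilities sum to at least $1-\eta$, even if it knows the design. Letting $\eta\to0$ gives $\Pr(\text{not spread})\ge1/3$. On the other hand,

$$
\Pr(\text{not spread})\le\mathbb E\min\Big\{1,\sum_{s<t}K^{|T_{st}|+4-m}\Big\}\le\tfrac12N^2K^4\gamma(G,m).
$$

This proves the first inequality.

For the second, note that $|T_{12}|$ is at most the number of observed bits on which the two contexts agree. That number has law $\mathrm{Bin}(d,\kappa)$. For $\rho\in[0,1]$ we have $\min\{1,x\}\le x^\rho$, so

$$
\gamma(G,m)\le K^{-\rho m}(1-\kappa+\kappa K^\rho)^d .
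$$

Put $\sigma=m/d$. Choose $\rho=0$ if $\sigma\le\kappa$ and $\rho=1$ if $\sigma\ge\tau$. In between, choose $K^\rho=\frac{\sigma(1-\kappa)}{\kappa(1-\sigma)}$. In each case the right side equals $e^{-2dE(\sigma)}$. ∎

### Proof of Proposition 5.1

Let $i\in B$. Reweighting by a positive function of $x_i$ preserves $\mathcal M_{B,\mathbf c}$, because the function can be absorbed into $w_0$ and $w_1$ after rescaling. The reweighting is a rational map with positive denominators on $\Delta^N$. Clearing these denominators shows that it also preserves $V_{B,\mathbf c}$. Hence $B\subseteq\mathrm{Inv}(V_{B,\mathbf c})$. If $\mathbf c$ reveals $B$, it follows that $\mathrm{an}(\mathrm{Inv}(V_{B,\mathbf c}))=\mathrm{an}(B)$.

Let $V^*$ be the set of the true pair, and let $V'$ be a listed set that does not contain $V^*$. Some polynomial vanishes on $V'$ but not identically on the true model. Composed with the parametrization, it is a nonzero analytic function of $\theta$. So for almost every $\theta$, the data avoid $V'$.

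The list is finite. Thus, for almost every $\theta$, every listed set that contains the data also contains $V^*$. The estimator then selects $V^*$. ∎

### Proof of Proposition 5.2

**A rank criterion.** Fix $i\notin\mathrm{an}(B)$ and a sublist $\mathbf c'$ of the design on which $c_S$ is constant. Form $M$ for $\mathbf c'$ with $J=\emptyset$. Put $\mathcal F_0=\Gamma_B$ and $\mathcal F_1=\Gamma_B\cup\Gamma_{\{i\}}$. We claim that

$$
r(\mathcal F_1)>r(\mathcal F_0)\quad\Longrightarrow\quad i\notin\mathrm{Inv}(V_{B,\mathbf c}). \tag{3}
$$

Let $\mathcal U\subseteq\mathcal L_{\mathbf c'}$ be the set of tuples that the model generates before selection. By Lemma A.1, it has nonempty interior. Put $W_k=\Phi(\mathcal U\times H_{\mathcal F_k})$.

The set $W_0$ consists of the reweightings of $\mathcal U$ by positive functions of $x_B$, and $W_1$ allows a further positive function of $x_i$. Both sets are semialgebraic. Their dimensions are the maximal ranks of their parametrizations, which by (2) are $\dim\mathcal L_{\mathbf c'}+r(\mathcal F_k)$.

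Moreover, $W_0$ is the projection of $\mathcal M_{B,\mathbf c}$ to $\mathbf c'$. If $i\in\mathrm{Inv}(V_{B,\mathbf c})$, then every polynomial that vanishes on $W_0$ vanishes on $W_1$, so the two sets have the same Zariski closure. A semialgebraic set has the same dimension as its Zariski closure [16, Proposition 2.8.2]. This proves (3).

**Case 1.** Let $\mathbf c'$ be the given pair. Its shared set $T$ contains $B$ but not $i$. The rows of $M$ are indexed by $\Gamma_T\setminus\{0\}$, which is nonempty. The columns in $\Gamma_B$ vanish, because the two contexts have the same coefficients on $\Gamma_T$. Every entry of column $\mathbf e_i$ is active. Lemma A.2 gives $r(\mathcal F_1)\ge1>0=r(\mathcal F_0)$, and (3) applies.

**Case 2.** Let $\mathbf c'$ consist of the given $n'$ contexts. Fix a column $b\ne0$ and a coordinate $j$ with $b_j\ne0$. Let $n_{t,k}$ be the number of $a\in\Omega_t$ with $a_j=k$.

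Membership in $\Omega_t$ depends only on the support, and it is preserved when the support shrinks. Hence $n_{t,b_j}=n_{t,1}$, and

$$
n_{t,0}-n_{t,1}=\#\{a\in\Omega_t:a_j=0,\ a+\mathbf e_j\notin\Omega_t\}.
$$

Consider a pair $(a,\text{group})$ counted by $D_j$. Let $t$ be the first member of the group whose bit $c_j$ differs from that of the group's first member. Then $a\in\Omega_t$ and $a+\mathbf e_j\notin\Omega_t$. Therefore $\sum_t(n_{t,0}-n_{t,1})\ge D_j$.

Translation by $b$ maps the slice $a_j=0$ injectively into the slice $a_j=b_j$. It must therefore move at least $n_{t,0}-n_{t,1}$ elements of $\Omega_t$ outside $\Omega_t$. After we discard $a=0$ for each $t$, column $b$ has at least $D_j-n'\ge K^{m+1}$ active entries.

Since $|\mathcal F_1|\le K^{m+1}$, Lemma A.2 shows that the columns in $\mathcal F_1\setminus\{0\}$ are independent. So (3) applies. ∎

### Sampling revealing designs

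The two remaining proofs use the same procedure. A *trial for $j$* takes a batch of $Cn$ contexts. It lists the first $n$ with $(c_Z,c_S,c_j)=(0,0,0)$ and the first $n$ with $(c_Z,c_S,c_j)=(0,0,1)$.

For a large constant $C=C(q)$, both lists fill with probability at least $1/2$, by Markov's inequality for the waiting times. Given this, the remaining bits of the listed contexts are independent $\mathrm{Bernoulli}(q)$. Suppose that a trial with full lists succeeds with probability at least $1/2$. By a union bound, $O(\log d)$ batches then contain a successful trial for every $j$ with probability at least $2/3$. This uses $O(n\log d)$ contexts.

Call a symmetric relation between the remaining bits of two contexts *balanced* if it has probability $\pi$, and conditional probability at most $\sqrt\pi$ given either context. The number $W$ of related pairs across the two lists has mean $n^2\pi$ and variance at most $n^2\pi+2n^3\pi^{3/2}$. Chebyshev's inequality gives

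$$
\Pr(W\ge n^2\pi/2)\ge 9/10\qquad\text{whenever }n^2\pi\ge10^4. \tag{4}
$$

There are finitely many designs of each length. So by Proposition 5.1, the estimator succeeds if, for each admissible $B$, the design reveals $B$ with probability at least $2/3$.

### Proof of Theorem 4.5

We verify case 2 of Proposition 5.2 for large $d$. A pair of contexts that differs at $j$ and agrees on $k$ observed bits gives $D_j\ge K^k$.

**The range $\sigma<\kappa$.** Take $n=1$. By the law of large numbers, the two listed contexts agree on at least $m+2$ bits with probability $1-o(1)$. Keep one such pair for each $j$. Then $n'\le2d$ and $D_j\ge K^{m+2}\ge K^{m+1}+n'$. Thus $O(\log d)$ contexts suffice.

**A balanced relation.** Fix $\alpha\in(0,1)$, and take $k=\alpha d+O(1)$ with $d-1-k$ even. Relate two contexts if, on $[d]\setminus\{j\}$, the bit patterns $11$, $00$, $01$ and $10$ occur exactly

$$
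\ell,\qquad k-\ell,\qquad \tfrac{d-1-k}2,\qquad \tfrac{d-1-k}2
$$

times, where $\ell$ is chosen to maximize the probability $\pi$. Given $k$ agreements, the most likely $\ell$ and the even split of the disagreements are independent events, each of probability at least $1/d$. Hence

$$
\pi\ge d^{-2}\Pr(\mathrm{Bin}(d-1,\kappa)=k)\ge d^{-O(1)}e^{-d\,\mathrm{KL}(\alpha\|\kappa)}.
$$

Both members of a related pair must have one prescribed Hamming weight. If $\pi'$ is the probability of that weight, then $\pi\le\pi'^2$. By permutation symmetry, the conditional probability of the relation is either $0$ or $\pi/\pi'\le\sqrt\pi$. So the relation is balanced.

**The range $\kappa\le\sigma\le\tau$.** Take $k\in\{m+2,m+3\}$ with the right parity, and

$$
n=\lceil100/\sqrt\pi\rceil\le d^{O(1)}e^{dE(\sigma)}.
$$

By (4), a related pair exists with probability at least $9/10$. We conclude as in the first range.

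**The range $\sigma>\tau$.** Take $\alpha=\tau$ and $n=\lceil(8K^{m+1-k}/\pi)^{1/2}\rceil$. Since $\tau\ln K-\mathrm{KL}(\tau\|\kappa)=\ln\Lambda$,

$$
n\le d^{O(1)}(K^m/\Lambda^d)^{1/2}\le d^{O(1)}e^{dE(\sigma)}.
$$

Suppose that a group has $n_0$ members from the first list and $n_1$ from the second. Then

$$
\mathbf 1\{n_0n_1>0\}\ge n_0n_1-\binom{n_0+n_1}3 .
$$

Sum this over all groups and all $a$ with $a_j=0$. Writing $\mathrm{agr}$ for the number of bits in $[d]\setminus\{j\}$ on which the given contexts all agree, we obtain

$$
D_j\ \ge\sum_{\text{pairs across the lists}}K^{\mathrm{agr}}\ -\sum_{\text{triples}}K^{\mathrm{agr}}. \tag{5}
$$

We have $n^2\pi\ge8K^{m+1-k}\to\infty$. By (4), the first sum is at least $\frac12n^2\pi K^k\ge4K^{m+1}$ with probability at least $9/10$.

Three contexts agree on a bit with probability $\kappa_3=q^3+(1-q)^3=1-\frac32(1-\kappa)$. Put $\lambda=\Lambda/K$ and $\lambda_3=(1-\kappa_3+\kappa_3K)/K$. By strict convexity,

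$$
\lambda_3=1-\tfrac32(1-\lambda)<\lambda^{3/2}.
$$

Using $m\le d$, the expectation of the second sum in (5) is at most

$$
(2n)^3(K\lambda_3)^{d-1}\le d^{O(1)}K^m\big(\lambda_3/\lambda^{3/2}\big)^d=o(K^m).
$$

By Markov's inequality, a trial with full lists therefore has $D_j\ge3K^{m+1}$ with probability at least $1/2$. Keep one successful pair of lists for each $j$. Their union has $n'\le2dn=o(K^m)$ contexts, so Proposition 5.2 applies.

The limit of $d^{-1}\ln N^*$ follows from these bounds, Theorem 4.4 and the continuity of $E$. ∎

### Proof of Theorem 4.6

**Part 1.** Let $A=\mathrm{an}(B)$, and run trials for each $j\notin A$. Relate two contexts if they agree on $A$. This has probability $\pi=\kappa^{|A|}\ge\kappa^m$. Since $\pi=\sum_\alpha\Pr(c_A=\alpha)^2$, each value $\alpha$ has probability at most $\sqrt\pi$. So the relation is balanced. Take $n=\lceil100\kappa^{-m/2}\rceil$, and apply (4) and case 1 of Proposition 5.2.

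**Part 2.** A set at positions $i_1<\dots<i_k$ of the order is closed with probability $(1-p)^{\sum_r(i_r-r)}$. The sequence $(i_r-r)$ is nonnegative and nondecreasing, and it determines the set. By the generating function for integer partitions, the expected number of closed $k$-sets is at most

$$
C_p=\prod_{\ell\ge1}\big(1-(1-p)^\ell\big)^{-1}<\infty .
$$

It is at least $1$, because the first $k$ nodes form a closed set.

The shared set $T_{12}$ is closed, and the two contexts agree on it. Averaging over $G$, we get $\Pr(|T_{12}|=k)\le C_p\kappa^k$. Since $K\kappa>1$,

$$
\mathbb E_G\,\gamma(G,m)\le C_p\sum_{k\ge0}\kappa^k\min\{1,K^{k-m}\}\le C_p\Big(\frac1{1-\kappa}+\frac1{K\kappa-1}\Big)\kappa^m .
$$

Markov's inequality and Theorem 4.4 complete the proof. ∎
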